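\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}
\newcommand{\eoe}{\hspace*{\fill}$\diamondsuit\quad$}
\newcommand{\eop}{\hspace*{\fill}$\square$\par\medskip}
\newcommand{\pf}{\noindent{\bf Proof. }}

\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\bf E}}
\newcommand{\uP}{{\overline\P}}
\newcommand{\lP}{{\underline\P}}
\newcommand{\uE}{{\overline\E}}
\newcommand{\giv}{{\,|\,}}
\newcommand{\uc}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\ux}{{\mathrm X}}
\newcommand{\us}{{\mathrm S}}
\newcommand{\uxs}{{\mathbf x}}
\newcommand{\uys}{{\mathbf y}}
\newcommand{\uss}{{\mathbf s}}
\newcommand{\ut}{{\mathbf t}}
\newcommand{\ur}{{\mathbf r}}
\newcommand{\un}{{\mathbf n}}
\newcommand{\ue}{{\mathbf e}}
\newcommand{\eps}{\varepsilon}

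\begin{document}

\title{\bf\Large Computational Limits of Learning about a Categorical Latent
Variable under Representation-Invariant Near-Ignorance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Piatti, Zaffalon, Trojani and Hutter have shown that, under prior
near-ignorance, predictions about a categorical latent variable remain vacuous
whenever the likelihood is strictly positive. We ask whether this simple test
can be extended to recognize predictions that are \emph{almost} vacuous, and we
prove two worst-case lower bounds, with the number of categories as part of the
input. Take any model whose priors give positive probability to all finite
samples, that satisfies the embedding principle for samples of every length,
and that learns frequencies from error-free data at a polynomial rate. Then it
is NP-hard to tell whether its posterior predictive interval contains
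$[\eps,1-\eps]$ or has length at most $\eps$. This holds for every fixed small
$\eps>0$ and for arbitrarily small probabilities of observation error. For the
imprecise Dirichlet model, with unrestricted errors, the same problem is
$\Sigma_2^p$-hard. In contrast, if the embedding principle is required only for
a single outcome, there is a near-ignorance model that learns and whose
predictions can be approximated in randomized polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

A subject who wants to begin a statistical analysis with almost no beliefs can
describe this state by a set of priors. If the set is chosen well, the
probability of each outcome is at first the whole interval $[0,1]$, and the
interval shrinks as data arrive. This is Walley's \emph{near-ignorance}
\cite{Walley1991}. Its best known instance is the \emph{imprecise Dirichlet
model} (IDM) \cite{Walley1996}, whose main attraction is that its inferences do
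not depend on how the possible outcomes are divided into categories.

Does the interval still shrink when the variable of interest is \emph{latent},
so that it is seen only through an imperfect observational process? Piatti,
Zaffalon, Trojani and Hutter \cite{Piatti2007}, extending \cite{Piatti2005},
prove that it does not if the likelihood is strictly positive. Their result
covers every near-ignorance prior. For the IDM they later found exact
conditions \cite[Section~4.3]{Piatti2009}: the upper probability of a category
falls below one if and only if some observation rules that category out, and
the lower probability rises above zero if and only if some observation rules
out all the others.

These conditions can be read off the data. But they count the interval
$[0.001,0.999]$ as a case of learning, although it is of no more use than
$[0,1]$. The natural improvement would be a condition that recognizes such
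intervals too. It need not be accurate: it would already be useful if it told
almost vacuous predictions from almost precise ones.

In this paper we show that this improvement is out of reach, unless standard
conjectures of complexity theory fail. We describe the observational process in
Section~\ref{sec:latent}. In Section~\ref{sec:models} we consider all the
models that satisfy the embedding principle for samples of every length and
that learn from error-free data at a polynomial rate. We show in
Section~\ref{sec:limits} that, for each of them, separating the two cases is
NP-hard when the number of categories may grow. This remains true when each
observation is correct with probability as close to one as we like. For the
IDM, and general observational processes, we prove hardness for the second
level of the polynomial hierarchy. Hence, unless the hierarchy collapses,
neither learning nor its failure admits short certificates, and a solver for
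NP-complete problems would not suffice to decide between them.

It helps to compare these statements with what is known for a single prior.
Sontag and Roy \cite{Sontag2011} study the same likelihood in the context of
topic models. They show that posterior sampling is NP-hard for extremely small
Dirichlet parameters, and that it is tractable, by log-concavity, for
parameters of at least one. We borrow both the use of log-concavity and the
idea that small Dirichlet parameters charge a price for each category used to
explain the data. Our first bound, however, assumes no Dirichlet form, and our
second exceeds the difficulty of approximate inference with any one Dirichlet
prior. Hardness results are also known for credal networks
\cite{deCampos2005,Maua2013}. There the reduction chooses the graph and the
credal sets. Here the prior model is fixed in advance, there is a single vector
of chances, and the categories are listed explicitly. We know of no earlier
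lower bound of either kind for near-ignorance models.

The results complement those of \cite{Piatti2007}. A positive likelihood
prevents learning. Zeros in the likelihood may permit it, but for the models
considered here it is then intractable, in the worst case, to find out whether
anything of value has been learned.

\section{Categorical Latent Variables}\label{sec:latent}

Let $\uc$ be a set of $k$ categories and let $\Theta_\uc$ be the simplex of
probability vectors on $\uc$, with vertices $\ue^j$. The latent variables
$\ux_1,\ux_2,\ldots$ are independent given their common chances
$\theta\in\Theta_\uc$. Each $\ux_i$ produces a manifest variable $\us_i$ with
finitely many values, independently of everything else, according to a known
\emph{emission matrix} $\lambda(h\giv j):=\P(\us_i=h\giv\ux_i=j)$. We say that
$h$ is \emph{compatible} with $j$ if $\lambda(h\giv j)>0$.

\begin{exmp}\rm\label{ex:registry}
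A registry records one diagnosis for each patient, out of a long list. The true
diagnosis is latent and the recorded one is manifest, so the emission matrix is
square. If the registry is reliable, the diagonal entries are close to one. If
some diagnoses are never mistaken for certain others, the matrix has zeros, and
the likelihood may vanish at every vertex of $\Theta_\uc$. The obstacle found
in \cite{Piatti2007} is then absent.\eoe
\end{exmp}

A dataset $\uss=(s_1,\ldots,s_N)$ has likelihood
$$L(\theta):=\prod_{i=1}^N\sum_{j\in\uc}\lambda(s_i\giv j)\,\theta_j.$$
A set $F\subseteq\uc$ \emph{covers} $\uss$ if each $s_i$ is compatible with some
member of $F$. We always assume that $\uc$ covers $\uss$. A \emph{completion}
of $\uss$ is a latent dataset $\uxs\in\uc^N$ such that each $s_i$ is compatible
with $x_i$, and $n_j$ denotes the number of occurrences of $j$ in $\uxs$. Under
a prior $p$ on $\Theta_\uc$,
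\begin{equation}\label{eq:completion}
\P_p(\uxs\giv\uss)\propto\P_p(\uxs)\prod_{i=1}^N\lambda(s_i\giv x_i),
\qquad \P_p(\uxs):=\E_p\Big(\prod_j\theta_j^{n_j}\Big).
\end{equation}
We single out one category, called $0$, and write
$\P_p(0\giv\uss):=\E_p(\theta_0L)/\E_p(L)$ for the posterior probability that
$\ux_{N+1}=0$.

\section{Near-Ignorance Models}\label{sec:models}

Since we want to compare different divisions into categories, a \emph{model}
will be a rule that assigns a nonempty set $\cM_\uc$ of priors on $\Theta_\uc$
to each nonempty finite set $\uc$. We require each prior to give positive
probability to every finite latent dataset, as every density does. We write
$\uE_\uc(f):=\sup_{p\in\cM_\uc}\E_p(f)$, and we denote by $\lP(0\giv\uss)$ and
$\uP(0\giv\uss)$ the infimum and the supremum of $\P_p(0\giv\uss)$ over
$\cM_\uc$.

What should we ask of such a model? A map $g$ from $\cY$ onto $\uc$ merges
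categories, and turns chances $\theta\in\Theta_\cY$ into chances
$g_*\theta\in\Theta_\uc$ by addition. Our first requirement is that this does
not affect prior beliefs.

\begin{description}
\item[(E)] \emph{Embedding.} For each onto map $g:\cY\to\uc$ and each polynomial
$f$ on $\Theta_\uc$, we have $\uE_\cY(f\circ g_*)=\uE_\uc(f)$.
\end{description}

The polynomials are exactly the expectations, given $\theta$, of functions of
finitely many outcomes. So (E) is the embedding principle discussed in
\cite{Piatti2007}, applied to samples of every length and not only to one
outcome. It is the prior part of Walley's representation invariance principle
\cite{Walley1996}; see \cite{deCooman2015} for a treatment based on
polynomials. It includes the symmetry principle, as $g$ may be a permutation.
It also implies near-ignorance, that is, $\uE_\uc(\theta_j)=1$ for all $j$: take
a single category as $F$ in inequality (\ref{eq:face}) of the appendix.

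Our second requirement concerns only observations without errors.

\begin{description}
\item[(L)] \emph{Learning.} There are constants $c\ge1$ and $\alpha\in(0,1]$
such that, for all $\uc$, $p\in\cM_\uc$, $N\ge1$, $\uxs\in\uc^N$ and $j\in\uc$,
$$\Big|\P_p(\ux_{N+1}=j\giv\uxs)-\frac{n_j}{N}\Big|\le c\,k^cN^{-\alpha}.$$
\end{description}

\begin{exmp}\rm\label{ex:idm}
The IDM of strength $s>0$ consists of the Dirichlet priors with parameters
$s\ut$, where $\ut$ ranges over the vectors of $\Theta_\uc$ with positive
entries. Merging categories adds up the parameters, which gives (E). The
prediction from error-free data is $(n_j+st_j)/(N+s)$, which is within $s/N$ of
$n_j/N$ and gives (L). Both properties survive if $s$ is allowed to range over
a bounded set, or is drawn from a fixed distribution with bounded support.\eoe
\end{exmp}

\section{Computational Limits of Learning}\label{sec:limits}

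Fix a model and a rational $\eps\in(0,1/3)$. An \emph{input} consists of a
rational emission matrix, a dataset $\uss$ written out entry by entry, and the
category $0$. We call the input \emph{$\eps$-vacuous} if
$$\lP(0\giv\uss)\le\eps\quad\mbox{and}\quad\uP(0\giv\uss)\ge1-\eps,$$
and \emph{$\eps$-precise} if $\uP(0\giv\uss)-\lP(0\giv\uss)\le\eps$. We only ask
to distinguish these two cases, and accept any answer on the remaining inputs.
The proofs of the theorems are in the appendix.

\begin{thm}\label{thm:all}
Consider any model that satisfies {\rm (E)} and {\rm (L)}, and any rational
$\eta\in(0,1/2)$. It is NP-hard to distinguish $\eps$-vacuous inputs from inputs
with $\uP(0\giv\uss)\le\eps$, even if the emission matrix is square and all its
diagonal entries are at least $1-\eta$.
\end{thm}

These matrices are diagonally dominant, so $\theta$ is identifiable. The
dataset built in the proof does not depend on $\eta$, and the reduction is
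polynomial also in $1/\eps$ and in the number of digits of $\eta$. We may
therefore take $\eta$ so small that, with overwhelming probability, a registry
of $N$ patients as in Example~\ref{ex:registry} contains no error at all. The
reduction starts from a 3-CNF formula, and $k$ is linear in its number of
variables and clauses. So the exponential time hypothesis, which excludes
algorithms subexponential in that number \cite{Impagliazzo2001}, also excludes
a running time of $2^{o(k)}$ times a polynomial in the size of the input.

The following example shows the mechanism.

\begin{exmp}\rm\label{ex:pair}
Suppose that two manifest values $b,b'$ have been observed equally often.
Category $0$ produces each of them with a small probability $\eta$. A category
$\ell$ produces $b$ with probability $2(1+\gamma)\eta$ and never produces $b'$,
while a category $\neg\ell$ does the opposite. Here $\gamma>0$ is small. If
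only $0$ and $\ell$ are present, the likelihood is proportional to a power of
$(1-\theta_\ell)(1+(1+2\gamma)\theta_\ell)$, and it peaks at
$\theta_0=1-\gamma/(1+2\gamma)$. If $\neg\ell$ is present too, an even mixture
of $\ell$ and $\neg\ell$ explains both values better than $0$ does, and the peak
moves to $\theta_0=0$.

In the proof, $\ell$ and $\neg\ell$ are the literals of a Boolean variable.
Property (E) supplies priors that switch off any chosen categories, while
further observations force a literal of each clause to be present. Category $0$
can keep a high probability only if this is possible without a complementary
pair.\eoe
\end{exmp}

Theorem~\ref{thm:all} leaves room for a weaker improvement. The theorem of
\cite{Piatti2007} explains the failure of learning by a simple witness, namely
an extreme point of the simplex at which the likelihood is positive. Perhaps
every almost vacuous prediction has a witness too, such as a suitable face of
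the simplex, which is hard to find but easy to check? Our second result
excludes this for the IDM, under the usual conjecture. Recall that
$\Sigma_2^p$ is the class of problems of the form ``is there $u$ such that, for
all $v$, a given polynomial-time condition holds?'', with $u$ and $v$ of
polynomial length.

\begin{thm}\label{thm:idm}
Consider the IDM with any fixed strength $s>0$, and arbitrary emission
matrices. It is $\Sigma_2^p$-hard to distinguish $\eps$-vacuous inputs from
inputs with $\lP(0\giv\uss)\ge1-\eps$.
\end{thm}

Call a condition on inputs \emph{separating} if it holds for all $\eps$-vacuous
inputs and for no $\eps$-precise input. The two theorems have the following
immediate consequences.

\begin{cor}\label{cor:main}
\begin{enumerate}
\item For a model that satisfies {\rm (E)} and {\rm (L)}, unless
${\rm P}={\rm NP}$, no separating condition can be checked in polynomial time,
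and $\uP(0\giv\uss)$ cannot be computed in polynomial time within any fixed
additive error smaller than $1/2$.
\item For the IDM, unless the polynomial hierarchy collapses, no separating
condition can be checked in polynomial time with an NP oracle. In particular,
no separating condition lies in NP or in coNP.
\end{enumerate}
\end{cor}

The constant $1/2$ is optimal, since it is achieved by answering $1/2$ without
looking at the data. In both reductions one observation rules out category $0$
and another rules out all the others. The exact conditions of
\cite{Piatti2009} thus report that the IDM learns on every one of our inputs.

The second statement cannot be blamed merely on the number of completions. For
a single Dirichlet prior with rational parameters, $\P_p(0\giv\uss)$ is a ratio
of two sums of nonnegative, efficiently computable terms. Stockmeyer's
approximate counting \cite{Stockmeyer1985} estimates it in randomized
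polynomial time with an NP oracle. The additional difficulty comes from taking
the envelope over the set of priors.

Are both assumptions of Theorem~\ref{thm:all} needed? The model that contains
all admissible priors satisfies (E), and its predictions are always vacuous, so
(L) cannot be dropped. Nor can (E) be weakened to its version for one outcome,
which holds as soon as the prior probabilities of that outcome are vacuous.

\begin{thm}\label{thm:easy}
There is a model with convex, permutation-invariant sets of priors that
satisfies {\rm (L)} and has vacuous prior probabilities for the next outcome,
and for which $\lP(0\giv\uss)$ and $\uP(0\giv\uss)$ can be computed within
$\eps$, with probability at least $2/3$, in time polynomial in $1/\eps$ and in
the size of the input.
\end{thm}

\section{Conclusions}

The known conditions for vacuous predictions about a latent variable are easy
to check. We have shown that, unless ${\rm P}={\rm NP}$, they have no equally
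simple counterpart for almost vacuous predictions, in any model that combines
embedding for all sample lengths with a polynomial rate of learning from
error-free data. For the IDM, even a criterion based on a witness would make
the polynomial hierarchy collapse.

These are worst-case statements about a growing number of categories. They do
not preclude good algorithms for few categories or for special observational
processes. We have not determined whether the problem of
Theorem~\ref{thm:idm} belongs to $\Sigma_2^p$, nor whether that theorem holds
for emission matrices close to the identity.

Piatti et al.\ \cite{Piatti2009} suggest that one may have to give up meeting
both the symmetry and the embedding principles in order to learn.
Theorems~\ref{thm:all} and~\ref{thm:easy} give a computational reason to weaken
the embedding principle, and this reason applies also where learning is
possible.

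\appendix

\section{Technical preliminaries}

The first lemma says that, under (E), categories can be switched off. We regard
$\Theta_F$ as a face of $\Theta_\uc$ when $F\subseteq\uc$.

\begin{lem}\label{lem:face}
Assume {\rm (E)}. Let $F\subseteq\uc$ contain $0$ and cover $\uss$. Then
$\lP(0\giv\uss)\le\P_p(0\giv\uss)\le\uP(0\giv\uss)$ for each $p\in\cM_F$.
\end{lem}

\pf We first prove that, for each polynomial $f$ on $\Theta_\uc$,
\begin{equation}\label{eq:face}
\uE_\uc(f)\ge\uE_F(f).
\end{equation}
Let $d:=|\uc\setminus F|$ and $K>d$. Obtain $\cY$ from $F$ by splitting $0$ into
$K$ new categories, and let $g:\cY\to F$ merge them again. By (E) there is
$p'\in\cM_\cY$ with $\E_{p'}(f\circ g_*)\ge\uE_F(f)-1/K$. Under $p'$, the $d$
new categories with the smallest expected chances have total expected chance at
most $d/K$. Let $g'$ send them bijectively to $\uc\setminus F$ and agree with
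$g$ elsewhere. Then $g'$ is onto $\uc$, and
$\E_{p'}\|g'_*\theta-g_*\theta\|_1\le2d/K$. As $f$ is Lipschitz, (E) gives
$$\uE_\uc(f)\ge\E_{p'}(f\circ g'_*)\ge\uE_F(f)-O(1/K).$$
Letting $K\to\infty$ proves (\ref{eq:face}).

Now let $\P_p(0\giv\uss)>a$. Then $f:=(\theta_0-a)L$ has $\E_p(f)>0$. By
(\ref{eq:face}), $f$ has positive expectation under some prior in $\cM_\uc$,
so $\uP(0\giv\uss)>a$. For the lower probability use $(a-\theta_0)L$.\eop

For a prior $p$ and a vector of counts $\un$, put
$\psi(\un):=\P_p(\uxs)/\prod_jn_j!$, where $\uxs$ has counts $\un$. Under the
uniform prior, $\psi$ depends only on the total $N$. The second lemma says
that, under (L), every prior behaves roughly in this way on frequent
categories.

\begin{lem}\label{lem:flat}
Assume {\rm (L)} and let $p\in\cM_F$ with $|F|\le k$. Put
$\Delta:=ck^cN^{1-\alpha}+1$ and let $M\ge2\Delta$. Suppose that $\un$ and
$\un'$ have total $N$, and that $\min(n_j,n'_j)\ge M$ whenever $n_j\ne n'_j$.
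Then $\psi(\un')\le\psi(\un)\exp(3N\Delta/M)$.
\end{lem}

\pf Pass from $\un$ to $\un'$ in at most $N$ steps, each of which moves one unit
from a category $i$ that is above its final count to a category $j$ that is
below it. Write such a step as $\mathbf m+\ue^i\to\mathbf m+\ue^j$, and let
$\uys$ be a dataset with counts $\mathbf m$. The step multiplies $\psi$ by
$\rho_j/\rho_i$, where
$$\rho_l:=\frac{(N-1)\,\P_p(\ux_N=l\giv\uys)}{m_l+1}.$$
We have $m_i,m_j\ge M$, so by (L) both $\rho_i$ and $\rho_j$ are within
$\Delta/M$ of one. Finally, $(1+x)/(1-x)\le e^{3x}$ for $0\le x\le1/2$.\eop

By averaging (L) over the completions we also obtain
\begin{equation}\label{eq:counts}
\big|\P_p(0\giv\uss)-\E_p(n_0\giv\uss)/N\big|\le ck^cN^{-\alpha}.
\end{equation}

\section{Proof of Theorem \ref{thm:all}}

Take a 3-CNF formula with $\nu$ variables. Add the clause $v\vee\neg v$ for each
variable $v$, and let $m$ be the resulting number of clauses. We build an input
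that is $\eps$-vacuous if the formula is satisfiable, and has
$\uP(0\giv\uss)\le\eps$ otherwise.

\paragraph{The emission matrix.}
The categories are $0$, the $2\nu$ literals $\ell$, the $m$ clauses $C$, and one
\emph{probe} $b_\ell$ for each literal. Thus $k=1+4\nu+m$. The manifest values
are the same as the categories. Put $\gamma:=\eps^2/(256\nu^2)$. For $h\ne j$
define weights $w(h,j)$ as follows, where $b$ is any probe:
$$w(b,0):=1,\qquad w(b,C):=1+\gamma,\qquad w(C,\ell):=1\ \mbox{ if }\ell\in C,$$
$$w(b_{\ell'},\ell):=\begin{cases}2(1+\gamma)&\mbox{if }\ell'=\ell,\\
0&\mbox{if }\ell'=\neg\ell,\\ 1+\gamma&\mbox{otherwise.}\end{cases}$$
All other weights are zero. Set $\lambda(h\giv j):=\eta\,w(h,j)/(4k)$ for
$h\ne j$, and put the remaining probability on the diagonal. As $w\le4$, the
diagonal entries are at least $1-\eta$.

Call a set $D$ \emph{dominating} if $D=\{C\}$ for a clause $C$, or
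$D=\{\ell,\neg\ell\}$ for a literal $\ell$. In both cases
\begin{equation}\label{eq:dom}
\frac1{|D|}\sum_{j\in D}w(b,j)=1+\gamma\quad\mbox{for each probe }b.
\end{equation}

\paragraph{The dataset.}
Let $T:=\lceil k/\eps\rceil^{A}$, where the integer $A$ is sufficiently large in
terms of $c$ and $\alpha$. Put $R:=T^{\lceil3/\alpha\rceil}$ and $M:=R/T$. The
\emph{first part} of $\uss$ consists of $M$ copies of the value $0$ and $4M$
copies of each clause. The \emph{second part} consists of $R$ copies of each
probe. The construction takes polynomial time.

The first part has length $N_0\le4kM\le R$, so $R\le N\le kR$. Hence
$\Delta\le2ck^{c+1}R/T^3$, and for $T\ge6ck^{c+2}$ we get $3N\Delta/M\le M$ and
$M\ge2\Delta$. Lemma~\ref{lem:flat} therefore holds with the factor $e^M$. We
also take $A$ so large that $M/N$, $e^{-M}$ and $ck^cN^{-\alpha}$ are at most
$\eps/4$.

\begin{lem}\label{lem:dom}
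Let $F\subseteq\uc$ cover $\uss$. Suppose that, for each completion of the first
part within $F$, there is a dominating set whose members all occur in it at
least $M$ times. Then $\P_p(0\giv\uss)\le\eps$ for each $p\in\cM_F$.
\end{lem}

\pf Condition on the completion of the first part, and choose such a set $D$.
Let $a_j$ be the count of $j$ in this part, so that $a_0=M$ and $a_j\ge M$ for
$j\in D$. Condition also on the set $I$ of positions in the second part whose
latent value lies in $D\cup\{0\}$, and on the latent values at all other
positions. Let $r:=n_0-M$ be the number of zeros in $I$.

Only the counts of $D\cup\{0\}$ can still vary, and they are at least $M$. By
(\ref{eq:completion}) and Lemma~\ref{lem:flat}, the conditional law of
$(x_i)_{i\in I}$ is at most $e^M$ times the law $Q$ proportional to
$\prod_{i\in I}w(s_i,x_i)\prod_{j\in D\cup\{0\}}n_j!$. Let $Z(\xi)$ be the sum of
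these products, each multiplied by $\xi^r$. From
$n!=\int_0^\infty g^ne^{-g}dg$ we obtain
$$Z(\xi)=\int g_0^Me^{-g_0}\prod_{j\in D}g_j^{a_j}e^{-g_j}
\prod_{i\in I}\Big(\xi g_0+\sum_{j\in D}w(s_i,j)g_j\Big)\,dg,$$
where the integral is over the positive orthant.

Take $\xi:=1+\gamma/2$ and $\zeta:=\xi/(1+\gamma)$, so that
$1-\zeta\ge\gamma/4$. Substitute $g'_j:=g_j+\zeta g_0/|D|$ for $j\in D$. By
(\ref{eq:dom}), the $i$-th bracket becomes $\sum_{j\in D}w(s_i,j)g'_j$. The
exponentials become $\exp(-(1-\zeta)g_0-\sum_jg'_j)$. Now bound $g_j$ by $g'_j$,
let each $g'_j$ range over $(0,\infty)$, and integrate out $g_0$. The result is
$$Z(\xi)\le(1-\zeta)^{-(M+1)}Z(0)\le(4/\gamma)^{M+1}Z(1).$$
Since $\E_Q(\xi^r)=Z(\xi)/Z(1)$ and $\ln\xi\ge\gamma/4$, Markov's inequality
gives, after removing the conditioning,
$$\P_p(r\ge\eps R/4\giv\uss)\le e^M(4/\gamma)^{M+1}e^{-\gamma\eps TM/16}.$$
This is at most $e^{-M}$ for large $A$. By (\ref{eq:counts}),
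$\P_p(0\giv\uss)\le M/N+\eps/4+e^{-M}+ck^cN^{-\alpha}\le\eps$.\eop

\paragraph{Unsatisfiable formulas.}
A clause value $C$ is compatible only with the category $C$ and with its at
most three literals. In any completion of the first part, one of these occurs
at least $M$ times. If it is $C$ itself for some clause, take $D=\{C\}$.
Otherwise the literals that occur at least $M$ times meet every clause. As the
formula is unsatisfiable, they include a complementary pair, which we take as
$D$. Lemma~\ref{lem:dom} with $F=\uc$ gives $\uP(0\giv\uss)\le\eps$.

\paragraph{Satisfiable formulas.}
Lemma~\ref{lem:dom} applies to the set formed by $0$ and the clauses. With
Lemma~\ref{lem:face}, this gives $\lP(0\giv\uss)\le\eps$.

For the upper probability, let $F$ consist of $0$ and the $\nu$ true literals of
a satisfying assignment, and let $p\in\cM_F$. The set $F$ covers $\uss$. Because
of the added clauses, each member of $F$ occurs at least $M$ times in each
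completion within $F$. By Lemma~\ref{lem:flat}, the posterior law of the
completion under $p$ is at most $e^M$ times its law under the uniform prior $U$
on $\Theta_F$.

Put $\sigma:=1-\theta_0$. On $\Theta_F$ the likelihood is proportional to
$L_0L_1$, where
$$L_0:=\theta_0^M\prod_C\Big(\sum_{\ell\in C\cap F}\theta_\ell\Big)^{4M},\qquad
L_1:=\prod_{\ell\in F\setminus\{0\}}
\big[(1+\gamma\sigma)^2-(1+\gamma)^2\theta_\ell^2\big]^R.$$
Indeed, the probes $b_\ell$ and $b_{\neg\ell}$ contribute the factors
$1+\gamma\sigma\pm(1+\gamma)\theta_\ell$. Each square bracket is at most
$(1+\gamma\sigma)^2(1-\theta_\ell^2)\le\exp(2\gamma-\theta_\ell^2)$. Also
$L_0\le1$ and $\sum_\ell\theta_\ell^2\ge\sigma^2/\nu$. Hence
$$L_0L_1\le\exp\big(2\nu\gamma R-R\sigma^2/\nu\big)
\le\exp\big(-\eps^2R/(128\nu)\big)\quad\mbox{if }\sigma\ge\eps/8.$$
On the other hand, consider the cube on which each $\theta_\ell$ lies in
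$[1/N,2/N]$. It has $U$-probability at least $N^{-\nu}$, and on it
$L_0\ge N^{-N_0}$ and $L_1\ge(1-16/N^2)^{\nu R}\ge1/2$. Therefore
$$\P_U(\sigma\ge\eps/8\giv\uss)\le2N^{N_0+\nu}\exp\big(-\eps^2R/(128\nu)\big).$$
If a completion has $N-n_0\ge\eps N/2$, then
$\E_U(\sigma\giv\uxs)=(N-n_0+\nu)/(N+\nu+1)\ge\eps/4$, and so
$\P_U(\sigma\ge\eps/8\giv\uxs)\ge\eps/8$. It follows that
$$\P_p(N-n_0\ge\eps N/2\giv\uss)\le
\frac{16}{\eps}\,e^MN^{N_0+\nu}\exp\big(-\eps^2TM/(128\nu)\big).$$
We have $N_0+\nu\le5kM$ and $\ln N=O(\ln T)$, so this is at most $e^{-M}$ for
large $A$. By (\ref{eq:counts}), $\P_p(0\giv\uss)\ge1-\eps$.
Lemma~\ref{lem:face} then gives $\uP(0\giv\uss)\ge1-\eps$.\eop

\section{Proof of Theorem \ref{thm:idm}}

We use the following theorem of Haviv, Regev and Ta-Shma \cite{Haviv2007}.
There are constants $B\ge2$ and $\beta\in(0,1)$, which we may take rational, for
which it is $\Sigma_2^p$-hard to distinguish case (a) from case (b) below. The
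input is a 3-CNF formula with $m$ clauses in two groups of variables $u$ and
$v$, in which each variable occurs at most $B$ times.
\begin{enumerate}
\item[(a)] There is an assignment $u^*$ to $u$ such that every assignment to $v$
leaves at least $\beta m$ clauses false.
\item[(b)] For every assignment to $u$, some assignment to $v$ satisfies all the
clauses.
\end{enumerate}
Replace each clause $C$ that has no $v$-literal by the clauses $C\vee v_C$ and
$\neg v_C$, with a new $v$-variable $v_C$. This preserves both cases, after
halving $\beta$. So we may assume that each clause has a $v$-literal and at most
four literals. We may also assume that each variable occurs and, by taking
disjoint copies, that $m$ exceeds any given constant. Let $\nu_u$ and $\nu_v$ be
the sizes of the two groups, so that $\nu_u+\nu_v\le4m$.

The plan is as follows. The choice of $\ut$ plays the role of the assignment to
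$u$. The posterior then compares two explanations of the data. One attributes
most observations to $0$ and uses as few literals as possible. The other
attributes almost nothing to $0$, but needs \emph{all} the $v$-literals. So it
cannot be favoured by making some of them improbable a priori, and it prevails
only if no explanation of the first kind is economical.

\paragraph{The input.}
The categories are $0$, the $2\nu_u$ $u$-literals, and a set $\cG$ formed by the
$2\nu_v$ $v$-literals and $m$ \emph{dummies}. Put
$$q:=|\cG|=2\nu_v+m,\qquad R:=q^4,\qquad d:=\beta m/B,\qquad
\kappa:=q-\nu_v-d/2.$$
Then $d=\Omega(q)$, $q/2\le\kappa\le q$ and $k=O(q)$. Asymptotic notation refers
to $q\to\infty$, with constants depending only on $s,B,\beta,\eps$. Let
$\gamma:=K/(qR)$, where $K$ is an integer within one of $\kappa\ln q$. Then
\begin{equation}\label{eq:gamma}
(1+\gamma)^h=q^{\kappa h/(qR)}e^{O(1)}\quad\mbox{for }0\le h\le qR.
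\end{equation}
We describe each observation by its nonzero weights.
\begin{itemize}
\item One observation has weight $1$ for category $0$.
\item For each $b\in\cG$, there are $R$ observations with weight $1$ for $0$ and
weight $q(1+\gamma)$ for $b$.
\item There is one \emph{test} for each clause, one for each $u_i\vee\neg u_i$,
and two for each $v_i\vee\neg v_i$. A test is an observation with weight $1$ for
each of its $v$-literals and weight $\sqrt R$ for each of its $u$-literals.
\end{itemize}
To obtain an emission matrix, divide all the weights by their sum and add one
unobserved manifest value that takes the remaining probability. The common
divisor cancels in Bayes' rule. There are $q+\nu_u$ tests, exactly $q$ of which
contain a $v$-literal, and $N=qR+O(q)$.

\paragraph{The posterior weights.}
For the Dirichlet prior with parameters $s\ut$ we have
\begin{equation}\label{eq:idm}
\P_\ut(0\giv\uss)=\frac{\E_\ut(n_0\giv\uss)+st_0}{N+s},\qquad
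\P_\ut(\uxs)\propto\prod_{j:\,n_j>0}st_j\,(n_j-1)!
\prod_{l=1}^{n_j-1}\Big(1+\frac{st_j}{l}\Big).
\end{equation}
These formulas extend continuously to each $\ut\in\Theta_\uc$ whose support
covers $\uss$. For such $\ut$, too, $\P_\ut(0\giv\uss)$ lies between
$\lP(0\giv\uss)$ and $\uP(0\giv\uss)$. The product of all the factors $1+st_j/l$
lies between $1$ and $(eN)^s$.

Group the completions into \emph{states} $(\uys,\ur)$. Here $\uys$ lists the
latent values of the tests, and $r_b$ counts how many of the $R$ observations
associated with $b\in\cG$ are attributed to $b$. Let $a_b\le B+2$ be the number
of tests attributed to $b$, and put
$$a:=\sum_{b\in\cG}a_b\le q,\qquad h:=\sum_{b\in\cG}r_b,\qquad \mu:=R-h/q.$$
Then $n_0=qR-h+1$. Let $\tau(\uys,\ur)$ be the product of the $t_j$ over the
categories $j\ne0$ used by the state. Let $\tau(\uys)\ge\tau(\uys,\ur)$ be the
product over those used by $\uys$.

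A state contains $\prod_b\binom R{r_b}$ completions, each with product of weights
$R^{(q+\nu_u-a)/2}q^h(1+\gamma)^h$. The $u$-literals have bounded counts. A used
$b\in\cG$ has $(r_b+a_b-1)!=r_b!\,(r_b+1)^{a_b-1}e^{O(1)}$, and for an unused $b$
we have $r_b!\,(r_b+1)^{a_b-1}=1$. So, up to a factor $e^{O(q)}$ in either
direction and a factor common to all states, the posterior weight of the state
is
$$\tau(\uys,\ur)\,(1+\gamma)^hR^{(q-a)/2}\,q^h(qR-h)!
\prod_{b\in\cG}\frac{(r_b+1)^{a_b-1}}{(R-r_b)!}.$$
Let $\pi_\mu$ be the Poisson mass function with mean $\mu$, and let
$H:=qR-h=q\mu$. With the convention $0^0=1$,
$$\frac{q^hH!}{\prod_b(R-r_b)!}=q^{qR}\,\frac{H!\,e^H}{H^H}\prod_b\pi_\mu(R-r_b),
\qquad 1\le\frac{H!\,e^H}{H^H}\le e\sqrt{H+1}.$$
Therefore the posterior probability of the state is $e^{O(q)}W(\uys,\ur)/Z$,
uniformly in $\ut$, where $Z$ is the sum of $W$ over all states and
\begin{align*}
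W(\uys,\ur)&:=\tau(\uys,\ur)\,(1+\gamma)^h\,\omega(\uys,\ur),\\
\omega(\uys,\ur)&:=\prod_{b\in\cG}\pi_\mu(R-r_b)
\Big(\frac{r_b+1}{\sqrt R}\Big)^{a_b-1}.
\end{align*}
It follows that a set of states of total weight at most $q^{-\Omega(q)}Z$ has
posterior probability $o(1)$. We call such a set \emph{negligible}. Note that
there are $e^{O(q)}$ choices of $(\uys,h)$ and $e^{O(q\ln q)}$ states.

\begin{lem}\label{lem:gate}
The following estimates hold uniformly in $\uys$ and $h$.
\begin{enumerate}
\item[(i)] The sum of $\omega(\uys,\ur)$ over all $\ur$ with a given total $h$ is
at most $q^{o(q)}$.
\item[(ii)] If $h\ge R$ and some $r_b=0$, then
$\omega(\uys,\ur)\le\exp(-q^2/2+O(q\ln q))$.
\item[(iii)] $Z\ge\tau(\uys)e^{-O(q)}$.
\item[(iv)] If $a=q$ and all $r_b=R$, then $\omega(\uys,\ur)=1$.
\end{enumerate}
\end{lem}

\pf Let $Y$ have law $\pi_\mu$. We use the standard tail bound
\begin{equation}\label{eq:tail}
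\P(Y\ge\mu+z)\le\exp\big(-z^2/(2(\mu+z))\big),\qquad z>0.
\end{equation}

(i) Keep $\mu$ fixed and drop the constraint on the total of $\ur$. The sum is
then at most $\prod_b\E(V^{a_b-1};\,Y\le R)$, where $V:=(R-Y+1)/\sqrt R$. Put
$x:=1+(R-\mu)/\sqrt R$, so that $1\le x\le2\sqrt R$. We claim that the factor of
index $b$ is $O(x^{a_b-1}\ln^2R)$.

For $a_b\ge1$ this holds because $V\le x+|Y-\mu|/\sqrt R$, and the moments of
$|Y-\mu|/\sqrt R$ of order at most $B+1$ are bounded. Now let $a_b=0$. If
$x\le\ln R$, then $\mu\ge R/2$ and all the values of $\pi_\mu$ are
$O(1/\sqrt R)$. The factor is then $O(\sum_{l\le R+1}1/l)=O(x^{-1}\ln^2R)$. If
$x>\ln R$, then $V\ge x/4$ unless $Y-\mu>(R-\mu)/2$. By (\ref{eq:tail}), this
exception has probability at most $e^{-(x-1)^2/8}\le R^{-2}$. Since
$1/V\le\sqrt R$ when $Y\le R$, the factor is $O(1/x)$. This proves the claim.

As $a\le q$ and $x\ge1$, the product is at most
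$(O(\ln^2R))^q\,x^{a-q}\le q^{o(q)}$.

(ii) Here $R-\mu\ge q^3$, so (\ref{eq:tail}) gives $\pi_\mu(R)\le e^{-q^2/2}$.
The other factors of $\omega$ have product at most $R^{O(q)}$.

(iii) Consider the $\ur$ with $r_b=0$ if $a_b=0$, and $\sqrt R\le r_b\le2\sqrt R$
otherwise. For them $\tau(\uys,\ur)=\tau(\uys)$. Moreover $\mu\ge R-2\sqrt R$ and
$|R-r_b-\mu|\le2\sqrt R$, so Stirling's formula gives
$\pi_\mu(R-r_b)=\Omega(1/\sqrt R)$. Each $b$ with $a_b=0$ thus contributes a
factor $\Omega(1)$ to $\omega$. Each other $b$ contributes $\Omega(1/\sqrt R)$,
and has at least $\sqrt R$ choices of $r_b$. Finally, $(1+\gamma)^h\ge1$.

(iv) Here $\mu=0$, $\pi_0(0)=1$, and the exponents $a_b-1$ add up to zero.\eop

Call a state \emph{low} if $h<R$, and \emph{full} if $h\ge R$ and all $r_b\ge1$.
By (ii), (iii) and (\ref{eq:gamma}), the states that are neither low nor full
are negligible, whatever $\ut$ is. A low state has $n_0>(q-1)R$. Hence, by
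(\ref{eq:idm}),
\begin{equation}\label{eq:low}
\P_\ut(0\giv\uss)\ge1-\eps\quad\mbox{whenever the full states are negligible.}
\end{equation}

\paragraph{Case (b).}
Let $\ut$ be arbitrary and fix $\uys$. For each $u_i$ choose a literal used by
$\uys$. Extend this assignment to one that satisfies the formula, and let
$\uys'$ attribute each test to a true literal. A full state $(\uys,\ur)$ uses all
the categories used by $\uys'$, and at least $q-\nu_v\ge q/2$ further members of
$\cG$. As $\sum_jt_j=1$, the inequality of arithmetic and geometric means gives
$$\tau(\uys,\ur)\le\tau(\uys')\,(q-\nu_v)^{-(q-\nu_v)}
\le\tau(\uys')\,2^q\,q^{-(q-\nu_v)}.$$
Apply (iii) to $\uys'$, use (i) and (\ref{eq:gamma}), and sum over $\uys$ and
$h$. The full states have total weight at most
$$q^{\kappa-(q-\nu_v)+o(q)}Z=q^{-d/2+o(q)}Z.$$
They are negligible uniformly in $\ut$, and (\ref{eq:low}) gives
$\lP(0\giv\uss)\ge1-\eps$.

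\paragraph{Case (a).}
First let $\ut$ be uniform on all categories but one dummy. The full states
then have weight zero, so $\uP(0\giv\uss)\ge1-\eps$ by (\ref{eq:low}).

Next let $\ut$ be uniform on the set formed by $0$, by $\cG$ and by the $\nu_u$
literals true under $u^*$. Each nonzero $t_j$ is of order $1/q$. Attribute to a
$v$-literal every test that contains one, attribute the other tests according
to $u^*$, and take all $r_b=R$. By (iv) and (\ref{eq:gamma}), this state alone
shows that
\begin{equation}\label{eq:Z}
Z\ge q^{\kappa-\nu_u-q}e^{-O(q)}=q^{-\nu_u-\nu_v-d/2}e^{-O(q)}.
\end{equation}

Every $\uys$ with $\tau(\uys)>0$ uses the $\nu_u$ literals of $u^*$ and at least
one literal of each $v_i$. It uses both literals of at least $d$ of the $v_i$.
To see this, assign each $v_i$ according to one of its used literals. A clause
that is false under this assignment and $u^*$ must be attributed by $\uys$ to
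the other literal of some $v_i$. There are at least $\beta m$ such clauses, and
each $v_i$ accounts for at most $B$ of them.

By (i) and (\ref{eq:gamma}), the low states therefore have total weight at most
$q^{-\nu_u-\nu_v-d+o(q)}$. In the same way, the full states with
$h\le(1-\eps/2)qR$ have total weight at most
$q^{(1-\eps/2)\kappa-\nu_u-q+o(q)}$. Both sets are negligible by (\ref{eq:Z}),
because $d$ and $\kappa$ are $\Omega(q)$. So $n_0\le\eps qR/2+1$ with posterior
probability $1-o(1)$, and (\ref{eq:idm}) gives $\lP(0\giv\uss)\le\eps$. The input
is $\eps$-vacuous.\eop

\section{Proof of Theorem \ref{thm:easy}}

Let $\cM_\uc$ consist of all mixtures of the uniform prior $U$, with positive
weight, and of the point masses at the vertices. This set is convex and
permutation-invariant, and its prior probabilities for one outcome are vacuous.
A prediction from error-free data is a convex combination of $(n_j+1)/(N+k)$
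and $n_j/N$, so (L) holds with the bound $k/N$.

The posteriors are the mixtures of the posterior of $U$, with positive weight,
and of the vertices at which $L>0$. Hence $\uP(0\giv\uss)=1$ if $L(\ue^0)>0$,
and $\lP(0\giv\uss)=0$ if $L(\ue^j)>0$ for some $j\ne0$. Otherwise the bound in
question equals $\E_U(\theta_0\giv\uss)$, which it remains to approximate.

Let $\delta:=\eps/(4k(N+k))$. The map
$\theta\mapsto(1-k\delta)\theta+(\delta,\ldots,\delta)$ sends $\Theta_\uc$ onto
the simplex $\Theta'$ on which all $\theta_j\ge\delta$. It multiplies volumes by
$(1-k\delta)^{k-1}$ and the likelihood by at least $(1-k\delta)^N$. So $\Theta'$
has posterior probability at least $1-\eps/4$. On $\Theta'$, the function
$\ln L$ is concave and $(N/\delta)$-Lipschitz.

A density on such a simplex whose logarithm is concave, Lipschitz, and
efficiently computable up to an additive constant can be sampled within total
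variation distance $\eps/4$ in time polynomial in the dimension, the Lipschitz
constant and $1/\eps$ \cite{Applegate1991,Lovasz2007}. The average of $\theta_0$
over $O(\eps^{-2})$ independent samples is within $\eps$ of
$\E_U(\theta_0\giv\uss)$ with probability at least $2/3$.\eop

\end{document}
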